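\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\newcommand{\C}{{\mathbf C}}
\newcommand{\R}{{\mathbf R}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\Q}{{\mathcal Q}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\db}{\bar\partial}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Entropy and Wasserstein distance for Gaussian zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
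We prove that the zeros of the Gaussian entire function satisfy Talagrand's transportation inequality on configuration space, for the quadratic cost. Every point process of finite relative entropy with respect to these zeros is thus at finite Wasserstein distance from them, and is their image under a unique optimal map. The inequality is first established for the zeros of $SU(2)$ random polynomials, with a constant independent of the degree. The main tool is a Hardy inequality of Kakeya type for the condition numbers of the zeros.
\end{abstract}
\maketitle

\section{Introduction}
In infinite dimension, the first difficulty of optimal transportation is to know whether there is anything to minimize. On the Wiener space, the natural cost is half the square of the Cameron--Martin norm, and it is infinite for almost every pair of paths. The theory of Feyel and \"Ust\"unel \cite{FU} is usable because of Talagrand's inequality \cite{Tal}: the cost of transporting the Wiener measure onto $\nu$ is at most the relative entropy of $\nu$. This inequality implies the Poincar\'e inequality, but it is stronger, being equivalent to dimension-free Gaussian concentration \cite{Goz}.

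Decreusefond \cite{Dec} carried the transportation problem over to point processes. The cost $c$ between two configurations is half the sum of the squared displacements in the best matching, and $\T_c(\mu,\nu)$ is the least expected cost of a coupling. For regular processes with infinitely many points, he obtained a unique optimal map whenever $\T_c(\mu,\nu)$ is finite. His paper ends on the problem of finding a sufficient condition for this finiteness. The entropy criterion, which he recalls for the Wiener space, is the obvious candidate. It is false for the Poisson process, in every dimension (see Section \ref{sec:ex}).

Later work has mostly gone around this obstacle. Gozlan, Herry and Peccati \cite{GHP} proved a Talagrand inequality for mixed binomial processes, which are finite, and they used a weaker cost for infinite Poisson processes. Erbar and Huesmann \cite{EH} lifted Ricci curvature bounds to configuration space, but in Euclidean space the bound is zero. The Talagrand inequalities of \cite{DHS,EHS} concern non-local distances, for which points are created and destroyed. Closest to our subject, Suzuki \cite{Suz} and Chafa\"i \cite{Cha} recently proved a Poincar\'e inequality for the Ginibre ensemble, and Boursier and Lebl\'e \cite{BoLe} obtained a Poincar\'e inequality and exponential concentration for the planar Coulomb gas with $\beta\le2$. We have not found in the literature a non-trivial stationary process which satisfies Talagrand's inequality for the cost $c$.

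We show that one of the basic stationary processes does. Let $\mu$ be the law of the zeros of the Gaussian entire function $\sum_k\xi_kz^k/\sqrt{k!}$. Our main result, Theorem \ref{thm:main}, is that
\begin{equation}\label{eq:main}
  \T_c(\mu,\nu)\le 120\,H(\nu\,|\,\mu)\qquad\text{for every point process $\nu$ on $\C$.}
\end{equation}
The cost is the total one, summed over infinitely many points. For instance, any event $A$ can be forced to occur by moving the zeros, with an expected sum of squared displacements of at most $240\log(1/\mu(A))$. The same inequality holds for $SU(2)$ random polynomials of every degree (Theorem \ref{thm:sphere}). It follows that every integrable Lipschitz functional of the zeros has Gaussian tails, whereas the classical deviation bounds \cite{Sod,ST,NSV} deal with linear statistics and numbers of points. It also follows that $\mu$ is the only stationary process whose relative entropy per unit area vanishes.

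The coefficients are Gaussian, but \eqref{eq:main} is not the image of the Gaussian inequality. Indeed, zeros are not Lipschitz functions of the coefficients: they move arbitrarily fast near a double zero, or in a region where the function is small. We show that their squared speed, though unbounded, is dominated in the sense of quadratic forms by the Laplacian in two complex coefficients. This is a Hardy inequality, which we prove by an argument on pairs of lines inspired by C\'ordoba's Kakeya estimate \cite{Cor}. The diamagnetic inequality then shows that such a domination persists when the law of the zeros is multiplied by $e^g$, for any $g$ with small Hessian, however large $g$ may be. H\"ormander's method turns this into a Poincar\'e inequality for all these perturbed laws at once, and that is enough for \eqref{eq:main}.

The use of $\db$-estimates to prove Poincar\'e inequalities for planar point processes comes from \cite{Suz,Cha,BoLe}. These papers factor a Vandermonde determinant out of a Coulomb weight, whereas we work in the space of coefficients. The idea that Talagrand's inequality need only be tested on functions with a Hessian bound is due to Gozlan, Roberto and Samson \cite{GRS}.

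Section \ref{sec:prel} fixes the notation and states the results that we borrow. Section \ref{sec:hardy} contains the Hardy inequality. Polynomials are treated in Section \ref{sec:finite}. In Section \ref{sec:infinite}, we let the degree go to infinity and draw the consequences of \eqref{eq:main}.

\section{Preliminaries}\label{sec:prel}
For a closed subset $X$ of a Euclidean space, $\Gamma_X$ is the set of locally finite sums of Dirac masses $\varepsilon_x$, $x\in X$. Multiple points are allowed. With the vague topology, $\Gamma_X$ is Polish. We write $\eta(\phi)=\int\phi\dd\eta$. A \emph{matching} of $\eta$ and $\omega$ is an element $\beta$ of $\Gamma_{X\times X}$ with marginals $\eta$ and $\omega$. Set
\[
 c(\eta,\omega)=\inf_\beta\frac12\int|x-y|^2\dd\beta(x,y),\qquad
 \T_c(\mu,\nu)=\inf_{\gamma\in\Sigma(\mu,\nu)}\int c\dd\gamma,
\]
where $\beta$ runs over matchings, $\inf\emptyset=+\infty$, and $\Sigma(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. The Wasserstein distance is $\T_c^{1/2}$. The cost $c$ is lower semicontinuous, and its infimum is attained when finite \cite{RS}. Hence optimal couplings exist. If $\T_c(\mu,\nu)<\infty$, each of them is concentrated on a Borel set $C\subset\{c<\infty\}$ such that
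\begin{equation}\label{eq:mono}
 c(\eta,\omega)+c(\eta',\omega')\le c(\eta',\omega)+c(\eta,\omega')\quad\text{for }(\eta,\omega),(\eta',\omega')\in C,
\end{equation}
see \cite[Theorem 6.1.4]{AGS}.

The relative entropy $H(\nu\,|\,\mu)$ equals $\int L\log L\dd\mu$ if $\nu=L\mu$, and $+\infty$ if $\nu$ is not absolutely continuous. It does not increase when both measures are pushed forward by the same map. For bounded $f$,
\begin{equation}\label{eq:DV}
 \int f\dd\nu\le H(\nu\,|\,\mu)+\log\int e^f\dd\mu .
\end{equation}

Let $(\xi_k,\,k\ge0)$ be independent, with density $\pi^{-1}e^{-|z|^2}$ on $\C$. From now on, $\mu$ is the law of the zeros of
\[
 F(z)=\sum_{k\ge0}\xi_k\frac{z^k}{\sqrt{k!}} .
\]
This process is simple and stationary, has intensity $1/\pi$, and has infinitely many points almost surely \cite{HKPV}. The next theorem is needed only for the existence of the optimal map.

\begin{theorem}[See {\cite[Theorems 1.3 and 1.4]{GP}}]\label{thm:GP}
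Let $D$ be an open disc. Under $\mu$, the configuration outside $D$ almost surely determines the number $n$ and the sum $s$ of the points in $D$. The conditional law of these points, listed in uniform random order, is equivalent to the Lebesgue measure on $\{x\in D^n:\ \sum x_i=s\}$.
\end{theorem}

For a function $f$ on $\C^n$ and $v\in\C^n$, we denote by $\partial_vf(p)$, $\db_vf(p)$ and $\nabla_vf(p)$ the two Wirtinger derivatives and the real gradient of $\lambda\mapsto f(p+\lambda v)$ at $\lambda=0$. For real $f$, we have $|\nabla_vf|=2|\partial_vf|$. We write $\db_k$ when $v$ is the $k$-th basis vector, and $\LL f(v)=\partial_v\db_vf$ for the Levi form. If $V$ is a vector field, $\partial_Vf$ and $\LL f(V)$ are evaluated pointwise, with $v=V(p)$. We identify $V$ with the $(0,1)$-form $\sum V_j\dd\bar p_j$.

\begin{theorem}[See {\cite[Lemma 4.1.3 and Section 4.2]{Hor}}]\label{thm:Hor}
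Let $\psi$ be a smooth real function on $\C^n$. Consider $\db$ as a maximal closed operator on functions and on $(0,1)$-forms, all norms being those of $L^2(e^{-\psi})$. Smooth compactly supported $(0,1)$-forms are dense in $\operatorname{Dom}\db^*\cap\operatorname{Dom}\db$ for the graph norm, and they satisfy
\[
 \|\db^*V\|^2+\|\db V\|^2=\int\Bigl(\sum_{j,k}|\db_kV_j|^2+\LL\psi(V)\Bigr)e^{-\psi}.
\]
\end{theorem}

We now describe the finite model, see \cite[Section 2.3]{HKPV}. For $N\ge1$, let $\HH_N\simeq\C^{N+1}$ be the Hilbert space of polynomials with orthonormal basis
\[
 e_k(z)=\binom Nk^{1/2}N^{-k/2}z^k,\qquad 0\le k\le N.
\]
Thus $e_0=1$ and $e_1=z$. By stereographic projection, we identify $\C\cup\{\infty\}$ with the sphere $S_N\subset\R^3$ of centre $0$ and diameter $\sqrt N$. The Euclidean distance of $\R^3$ becomes
\[
 d_N(x,z)=\frac{|x-z|}{(1+|x|^2/N)^{1/2}(1+|z|^2/N)^{1/2}} .
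\]
We write $c_N$ for the cost on $\Gamma_{S_N}$. Put $t(x,z)=d_N(x,z)^2/N$, and let $\sigma$ be the uniform probability on $S_N$. Under $\sigma$, the variable $t(x,\cdot)$ is uniform on $[0,1]$.

For $p\in\HH_N$, set $|p|_z=|p(z)|(1+|z|^2/N)^{-N/2}$. This extends continuously to $S_N$, and $|p|_z=|\langle p,k_z\rangle|$ for a unit vector $k_z$. We have
\begin{equation}\label{eq:frame}
 \int|p|_z^2\dd\sigma(z)=\frac{\|p\|^2}{N+1}.
\end{equation}
For each rotation $\varrho$ of $S_N$, there is a unitary map $U$ of $\HH_N$ such that $|Up|_{\varrho z}=|p|_z$. A nonzero $p$ has $N$ zeros on $S_N$, which form the configuration $Z(p)$. Let $\mu_N$ be the image by $Z$ of the Gaussian measure $\pi^{-N-1}e^{-\|p\|^2}\dd p$. It is the law of the zeros of the $SU(2)$ polynomial $F_N=\sum_{k\le N}\xi_ke_k$.

\section{A Hardy inequality}\label{sec:hardy}
Let $\DD_N\subset\HH_N$ consist of $0$ and of the polynomials with a multiple zero on $S_N$. It is a proper algebraic subset. Outside $\DD_N$, the zeros are locally holomorphic functions of $p$. When $p$ moves with velocity $v$, a zero $z$ moves with velocity $-v(z)/p'(z)$ in the chart. Its squared speed on $S_N$ is therefore $\kappa(p,z)|v|_z^2$, where
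\[
 \kappa(p,z)=\frac{(1+|z|^2/N)^{N-2}}{|p'(z)|^2}.
\]
Up to normalization, $\kappa$ is the square of the condition number of \cite{SS}. Being the largest squared speed over unit vectors $v$, it is invariant under rotations, and this defines it at $z=\infty$. For $p\notin\DD_N$ and $x\in S_N$, put
\[
 \Q_p(v)=\sum_{z\in Z(p)}\kappa(p,z)\,|v|_z^2,\qquad
 w_x(p)=\sum_{z\in Z(p)}\kappa(p,z)\,A(x,z),
\]
where $A(x,z)=(1-t(x,z))^{2N-2}$. The Hermitian form $\Q_p$ is the squared speed of the whole configuration. The weight $w_x$ essentially sees only the zeros at bounded distance from $x$.

If we let only the first two coefficients of $p$ vary, the condition $p(z)=0$ defines a complex line in $\C^2$, whose direction is given by $z$. A function of finite Dirichlet energy has no trace on a single line, since the real codimension is two. It does have a trace on average over the directions, wherever the lines are placed.

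\begin{lemma}\label{lem:kakeya}
Let $r:\C\to\C$ be any Borel function, and let $u\ge0$ be a Lipschitz function with compact support in $\C^2$. Then
\[
 \int_\C\int_\C u\bigl(r(z)-bz,\,b\bigr)^2\dd b\,\frac{\dd z}{1+|z|^2}\le\int_{\C^2}|\nabla u|^2 .
\]
\end{lemma}
\begin{proof}
By mollification and Fatou's lemma, we may assume that $u$ is smooth. The line $\{(a,b):\ a+bz=r(z)\}$ has unit direction $\tau_z=(-z,1)/(1+|z|^2)^{1/2}$ and area measure $\ell_z=(1+|z|^2)\dd b$. Let $\theta$ be the probability measure $\pi^{-1}(1+|z|^2)^{-2}\dd z$. The left-hand side equals $\pi J$, where
\[
 J=\int\|u\|_z^2\dd\theta(z)<\infty,\qquad \|u\|_z^2=\int u^2\dd\ell_z .
\]
Consider the finite positive measure $\rho=\int u\,\ell_z\dd\theta(z)$, and the Green function $G(\xi)=(4\pi^2|\xi|^2)^{-1}$ of $\R^4$. The Cauchy--Schwarz inequality for the Dirichlet integral gives
\begin{equation}\label{eq:energy}
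 J^2=\Bigl(\int u\dd\rho\Bigr)^2\le I\int|\nabla u|^2,\qquad I=\iint G(\xi-\xi')\dd\rho(\xi)\dd\rho(\xi').
\end{equation}

For $z\ne z'$, the two lines meet at exactly one point. Take this point as the origin, and set $k=|\langle\tau_z,\tau_{z'}\rangle|<1$. We can choose isometric coordinates $\alpha,\alpha'\in\C$ on the two lines such that
\[
 |\xi-\xi'|^2=|\alpha|^2+|\alpha'|^2-2k\re(\alpha\bar\alpha').
\]
This expression does not involve $r$. In polar coordinates,
\[
 \int_\C G(\xi-\xi')\frac{\dd\alpha'}{|\alpha'|}=\frac{m(k)}{|\alpha|},\qquad
 m(k)=\frac1{2\pi}\int_0^\infty\frac{\dd s}{\sqrt{(1+s^2)^2-4k^2s^2}} .
\]
By Schur's test, the mutual energy of $u\ell_z$ and $u\ell_{z'}$ is at most
\[
 m(k)\,\|u\|_z\|u\|_{z'}\le\tfrac12m(k)\bigl(\|u\|_z^2+\|u\|_{z'}^2\bigr).
\]
For fixed $z$, the variable $k^2$ is uniform on $[0,1]$ under $\dd\theta(z')$. Moreover,
\[
 \int_0^1\frac{\dd y}{\sqrt{(1+s^2)^2-4ys^2}}=\frac{1+s^2-|1-s^2|}{2s^2}=\min(1,s^{-2}).
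\]
Hence $\int m(k)\dd\theta(z')=1/\pi$, and $I\le J/\pi$. With \eqref{eq:energy}, we get $\pi J\le\int|\nabla u|^2$.
\end{proof}

\begin{rem}
For $r=0$, the lemma is the classical Hardy inequality $\int u^2/|\xi|^2\le\int|\nabla u|^2$ in $\R^4$. Its constant is therefore optimal.
\end{rem}

For each $x\in S_N$, choose a rotation which sends the point $z=0$ to $x$. Let $e_0^x$ and $e_1^x$ be the images of $e_0$ and $e_1$ by the associated unitary map.

\begin{theorem}\label{thm:hardy}
For every $x\in S_N$ and every Lipschitz function $u\ge0$ with compact support in $\HH_N$,
\[
 \int w_x\,u^2\dd p\le\int\bigl(|\nabla_{e_0^x}u|^2+|\nabla_{e_1^x}u|^2\bigr)\dd p .
\]
\end{theorem}
\begin{proof}
By rotation, take $x=0$. Put $M=N-1$ and $t=t(0,z)$, so that
\begin{equation}\label{eq:chart}
 1+\frac{|z|^2}N=\frac1{1-t},\qquad 1+|z|^2=\frac{1+Mt}{1-t}.
\end{equation}
Since $(1+Mt)(1-t)^M\le1$, a finite simple zero $z$ of $p$ satisfies
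\[
 \kappa(p,z)A(0,z)\le\kappa(p,z)\frac{(1-t)^M}{1+Mt}=\frac1{(1+|z|^2)|p'(z)|^2}.
\]
Almost every $p$ has only such zeros. Write $p(z)=a+bz-r(z)$, where $r$ collects the terms of degree at least two, and regard $u$ as a function of $(a,b)$ for fixed $r$. The map $z\mapsto a=r(z)-bz$ has Jacobian $|p'(z)|^2$. By the area formula, for almost every $b$,
\[
 \int_\C u(a,b)^2\sum_{p(z)=0}\frac{\dd a}{(1+|z|^2)|p'(z)|^2}=\int_\C u\bigl(r(z)-bz,b\bigr)^2\frac{\dd z}{1+|z|^2}.
\]
Integrate in $b$, apply Lemma \ref{lem:kakeya}, and integrate in the remaining coefficients.
\end{proof}

It remains to compare $\Q$ with the weights $w_x$.

\begin{lemma}\label{lem:compare}
For $p\notin\DD_N$ and $v\in\HH_N$,
\begin{equation}\label{eq:Qw}
 \Q_p(v)\le(3N-1)\int w_x(p)\,|v|_x^2\dd\sigma(x).
\end{equation}
Furthermore, for each $x\in S_N$ there is a positive measure $\lambda_x$ on $S_N$, independent of $p$ and of mass at most $8$, such that
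\begin{equation}\label{eq:trace}
 \Q_p(e_0^x)+\Q_p(e_1^x)\le\int w_y(p)\dd\lambda_x(y).
\end{equation}
\end{lemma}
\begin{proof}
The mean of $|v|^2$ on a circle centred at $0$ is at least $|v(0)|^2$. Thus
\[
 \int A(x,0)|v|_x^2\dd\sigma(x)\ge|v(0)|^2\int_0^1(1-t)^{3N-2}\dd t=\frac{|v|_0^2}{3N-1}.
\]
By rotation, the same holds with any $z$ in place of $0$. Multiplying by $\kappa(p,z)$ and summing over the zeros gives \eqref{eq:Qw}.

Let $M=N-1$ and $t=t(x,z)$. By \eqref{eq:chart} and the inequality $1+s\le2e^{(s-1)/2}$,
\[
 |e_0^x|_z^2+|e_1^x|_z^2=(1+Mt)(1-t)^M\le2e^{-1/2}e^{-Mt/2}.
\]
Define
\[
 \dd\lambda_x(y)=2e^{-1/4}(2M+1)\,e^{-Mt(x,y)/2}\dd\sigma(y).
\]
Its mass is at most $2e^{-1/4}(2M+1)\min(1,2/M)\le10e^{-1/4}<8$. The probability measure $(2M+1)A(y,z)\dd\sigma(y)$ is invariant under the rotations fixing $z$, and it gives $t(z,y)$ the mean $t_0=1/(2M+2)$. Now $1-2t(x,y)$ is the cosine of the angle between $x$ and $y$. So the mean of $1-2t(x,y)$ is $(1-2t_0)(1-2t)$, and the mean of $t(x,y)$ is at most $t+t_0$. By Jensen's inequality,
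\[
 \int A(y,z)\dd\lambda_x(y)\ge2e^{-1/4}e^{-M(t+t_0)/2}\ge2e^{-1/2}e^{-Mt/2}.
\]
Again we multiply by $\kappa(p,z)$ and sum over the zeros.
\end{proof}

Theorem \ref{thm:hardy}, applied to a cut-off function, shows that $w_x$ is locally integrable, uniformly in $x$. By \eqref{eq:Qw}, the function $p\mapsto\Q_p(v)$ is locally integrable too.

\section{Finite point processes}\label{sec:finite}
Let $K=(S_N)^N\subset(\R^3)^N$. A function on $(\R^3)^N$ is called symmetric if it is invariant under permutations of the $N$ factors. It then defines a function on configurations of $N$ points of $S_N$ and, through $Z$, a function on $\HH_N\setminus\{0\}$. We use the same letter for all three. The symbols $\nabla f$ and $D^2f$ refer to the Euclidean derivatives in $(\R^3)^N$, and $\nabla^if$ is the gradient in the $i$-th factor.

\begin{defn}
A function $g$ on $(\R^3)^N$ is \emph{admissible} if it is smooth and symmetric, if the operator norm of $D^2g$ is everywhere at most $1/60$, and if $|\nabla^ig|\le\sqrt N/60$ on $K$ for every $i$. We denote by $\mu_N^g$ the probability measure proportional to $e^g\mu_N$.
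\end{defn}

Functions of the zeros are not smooth across $\DD_N$, so we first regularize them. Let $\chi_\delta$ be a smooth radial probability density on $\HH_N$, supported in the ball of radius $\delta$. A superscript $\delta$ denotes convolution with $\chi_\delta$ in the variable $p$. For example, $\Q_p^\delta(v)=\int\Q_{p-q}(v)\chi_\delta(q)\dd q$. Theorem \ref{thm:hardy} remains true for $w_x^\delta$, because it can be applied to all the translates of $u$. Inequalities \eqref{eq:Qw} and \eqref{eq:trace} are linear, so they remain true for $\Q^\delta$ and $w^\delta$.

\begin{lemma}\label{lem:smooth}
Let $f$ be real, smooth and symmetric, and let $g$ be admissible. Then $f^\delta$ and $g^\delta$ are bounded on $\HH_N$ together with all their derivatives, and they are invariant under $p\mapsto e^{i\phi}p$. For all $v\in\HH_N$,
\[
 |\partial_vf^\delta|^2\le\tfrac14\bigl(|\nabla f|^2\bigr)^\delta\,\Q^\delta(v),\qquad
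 |\LL g^\delta(v)|\le\tfrac1{40}\,\Q^\delta(v).
\]
\end{lemma}
\begin{proof}
The first two assertions hold because $f$ and $g$ are bounded and invariant on $\HH_N\setminus\{0\}$, and $\chi_\delta$ is radial.

Let $p\notin\DD_N$. For small $\lambda\in\C$, label the zeros of $p+\lambda v$ as $X_1(\lambda),\dots,X_N(\lambda)\in\R^3$. Each $X_i$ is a holomorphic map into $S_N$. At $\lambda=0$, it has the same speed $s_i$ in all directions, and $\sum s_i^2=\Q_p(v)$. It is a harmonic map, so $\Delta X_i$ is normal to the sphere, with length $2s_i^2/(\sqrt N/2)$. The chain rule gives
\begin{equation}\label{eq:pointwise}
 |\partial_vf|^2\le\tfrac14|\nabla f|^2\Q_p(v),\qquad
 4|\LL g(v)|\le\frac2{60}\sum_is_i^2+\frac{\sqrt N}{60}\sum_i\frac{4s_i^2}{\sqrt N}=\frac{\Q_p(v)}{10}.
\end{equation}
In particular, these pointwise derivatives are locally integrable on $\HH_N$.

We check that they are also the distributional derivatives. By Fubini's theorem, it is enough to do so on almost every complex line parallel to $v\neq0$. Such a line meets $\DD_N$ in a finite set, and the derivatives are locally integrable on it. Near an exceptional point, taken as $\lambda=0$, put $h_j(\lambda)=h(j^{-1}\log(1/|\lambda|))$, where $h$ is smooth, $h=1$ on $(-\infty,1]$ and $h=0$ on $[2,\infty)$. Then $h_j$ vanishes near $0$, tends to $1$ boundedly elsewhere, and satisfies $\|\nabla h_j\|_{L^1}+\|\Delta h_j\|_{L^1}\to0$. Multiply a test function by $h_j$ and integrate by parts. Since $f$ and $g$ are bounded, the terms containing a derivative of $h_j$ tend to zero. This proves the claim.

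We may therefore convolve \eqref{eq:pointwise} with $\chi_\delta$, using the Cauchy--Schwarz inequality for the first bound.
\end{proof}

The weight $\psi=\|p\|^2-g^\delta$ need not be plurisubharmonic, since $\Q^\delta$ is not bounded uniformly in $\delta$. The next lemma is the key step. It shows that the first-order term in H\"ormander's identity compensates for the negative part of the Levi form.

\begin{lemma}\label{lem:basic}
Let $g$ be admissible and $\psi=\|p\|^2-g^\delta$. Every smooth compactly supported $V:\HH_N\to\HH_N$ satisfies
\[
 \int\Q^\delta(V)\,e^{-\psi}\le40\,\bigl(\|\db^*V\|^2+\|\db V\|^2\bigr).
\]
\end{lemma}
\begin{proof}
For $a$ smooth and compactly supported, with values in $\C$ or in $\HH_N$, write
\[
 [a]^2=\int\Bigl(|a|^2+\sum_k|\db_ka|^2\Bigr)e^{-\psi}.
\]
Suppose first that $a$ is scalar. We shall apply the Hardy inequality to $u=|a|e^{-\psi/2}$. Let $v$ be a unit vector, and put $a_v=\partial_va-a\,\partial_v\psi$. Where $a\ne0$,
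\[
 2\,\partial_vu=\frac{\bar a\,a_v+a\,\overline{\db_va}}{|a|}\,e^{-\psi/2},
\]
while $\nabla_vu=0$ almost everywhere on $\{a=0\}$. This gives the diamagnetic inequality (compare \cite[Theorem 7.21]{LiLo})
\[
 |\nabla_vu|^2\le2\bigl(|a_v|^2+|\db_va|^2\bigr)e^{-\psi}.
\]
Two integrations by parts show that
\[
 \int|a_v|^2e^{-\psi}=\int\bigl(|\db_va|^2+\LL\psi(v)|a|^2\bigr)e^{-\psi}.
\]
By Lemma \ref{lem:smooth}, $\LL\psi(v)\le1+\Q^\delta(v)/40$. Hence
\[
 \int|\nabla_vu|^2\le\int\Bigl(4|\db_va|^2+2|a|^2+\tfrac1{20}\Q^\delta(v)|a|^2\Bigr)e^{-\psi}.
\]
Set $W=\sup_x\int w_x^\delta|a|^2e^{-\psi}$, which is finite by Theorem \ref{thm:hardy}. Add the last inequality for $v=e_0^x$ and $v=e_1^x$. By Theorem \ref{thm:hardy} and \eqref{eq:trace}, we obtain $W\le4[a]^2+\frac8{20}W$. In other words,
\begin{equation}\label{eq:scalar}
 \int w_x^\delta\,|a|^2e^{-\psi}\le\frac{20}3\,[a]^2\qquad\text{for every }x\in S_N.
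\end{equation}

Now apply \eqref{eq:scalar} to $a=\langle V,k_x\rangle$, and integrate with respect to $\sigma$. By \eqref{eq:Qw} and \eqref{eq:frame},
\[
 \int\Q^\delta(V)e^{-\psi}\le\frac{20}3\,\frac{3N-1}{N+1}\,[V]^2\le20\,[V]^2 .
\]
Finally, Lemma \ref{lem:smooth} gives $\LL\psi(V)\ge|V|^2-\Q^\delta(V)/40$. By Theorem \ref{thm:Hor},
\[
 \|\db^*V\|^2+\|\db V\|^2\ge[V]^2-\frac1{40}\int\Q^\delta(V)e^{-\psi}\ge\frac1{40}\int\Q^\delta(V)e^{-\psi}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:poincare}
For every $N\ge1$, every admissible $g$ and every real smooth symmetric $f$,
\[
 \Var_{\mu_N^g}(f)\le10\int|\nabla f|^2\dd\mu_N^g .
\]
\end{theorem}
\begin{proof}
We work in $L^2(e^{-\psi})$, with $\psi=\|p\|^2-g^\delta$. Put $B=\int(|\nabla f|^2)^\delta e^{-\psi}$. Since $f^\delta$ is real, $\langle V,\db f^\delta\rangle=\int\partial_Vf^\delta\,e^{-\psi}$. Lemmas \ref{lem:smooth} and \ref{lem:basic} give
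\[
 |\langle V,\db f^\delta\rangle|^2\le\frac B4\int\Q^\delta(V)e^{-\psi}\le10B\,\bigl(\|\db^*V\|^2+\|\db V\|^2\bigr)
\]
for smooth compactly supported $V$. By Theorem \ref{thm:Hor}, the inequality between the extreme terms extends to $\operatorname{Dom}\db^*\cap\operatorname{Dom}\db$.

Let $V\in\operatorname{Dom}\db^*$, and let $V_1$ be its orthogonal projection on the $\db$-closed forms. Then $V-V_1$ is orthogonal to the range of $\db$. So $V_1\in\operatorname{Dom}\db^*$ and $\db^*V_1=\db^*V$. Let $m$ be the mean of $f^\delta$ for the weight $e^{-\psi}$. Applying the inequality to $V_1$, we find
\begin{equation}\label{eq:range}
 |\langle\db^*V,f^\delta-m\rangle|^2\le10B\,\|\db^*V\|^2 .
\end{equation}
If $h\in L^2(e^{-\psi})$ is entire, averaging over $p\mapsto e^{i\phi}p$ gives
\[
 \int h\,(f^\delta-m)\,e^{-\psi}=h(0)\int(f^\delta-m)\,e^{-\psi}=0 .
\]
Thus $f^\delta-m$ is orthogonal to $\ker\db$, and it belongs to the closure of the range of $\db^*$. By \eqref{eq:range}, $\|f^\delta-m\|^2\le10B$.

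As $\delta\to0$, the functions $f^\delta$, $g^\delta$ and $(|\nabla f|^2)^\delta$ converge boundedly, outside $\DD_N$, to $f$, $g$ and $|\nabla f|^2$. We conclude by dominated convergence.
\end{proof}

Since the perturbation $g$ is at our disposal, we can integrate this inequality along exponential tilts, in the spirit of \cite{BL}.

\begin{corollary}\label{cor:laplace}
If $g$ is admissible, then
\[
 \log\int e^g\dd\mu_N\le\int\bigl(g+15|\nabla g|^2\bigr)\dd\mu_N .
\]
\end{corollary}
\begin{proof}
For $s\in[0,1]$, the function $sg$ is admissible. Put
\[
 \Lambda(s)=\log\int e^{sg}\dd\mu_N,\qquad I(s)=\int|\nabla g|^2\dd\mu_N^{sg}.
\]
Theorem \ref{thm:poincare} gives $\Lambda''(s)=\Var_{\mu_N^{sg}}(g)\le10I(s)$. The gradient of $|\nabla g|^2$ has norm at most $|\nabla g|/30$, so the same theorem gives $\Var_{\mu_N^{sg}}(|\nabla g|^2)\le I(s)/90$. Therefore
\[
 I'(s)=\Cov_{\mu_N^{sg}}\bigl(g,|\nabla g|^2\bigr)\le I(s)/3 .
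\]
It follows that $\Lambda''\le10e^{1/3}I(0)$ on $[0,1]$, and that $\Lambda(1)\le\Lambda'(0)+5e^{1/3}I(0)$. It remains to note that $5e^{1/3}<15$.
\end{proof}

For a continuous symmetric function $f$ on $K$, define
\[
 f^c(x)=\min_{y\in K}\Bigl(f(y)+\frac{|x-y|^2}{240}\Bigr),\qquad x\in K.
\]
In terms of configurations, $f^c(\omega)=\min_\eta\bigl(f(\eta)+c_N(\eta,\omega)/120\bigr)$. The function constructed in the next lemma is the Lasry--Lions regularization of $f$ \cite{LaLi}.

\begin{lemma}\label{lem:LL}
There is a function $g$, which is a limit of admissible functions uniformly on $K$ together with its gradient, such that on $K$
\[
 f^c\le g\qquad\text{and}\qquad g+15|\nabla g|^2\le f .
\]
\end{lemma}
\begin{proof}
Let $\Phi$ be the supremum of the affine functions on $(\R^3)^N$ which lie below $f(y)+|y|^2/240$ on $K$. It is convex, lower semicontinuous and symmetric. It is finite exactly on the convex hull $\widehat K$ of $K$, which is a product of balls of diameter $\sqrt N$. Put $\Psi(y)=\Phi(y)+|y|^2/240$, and let $\Psi^*$ be its Legendre transform. Define
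\[
 g(x)=\min_y\Bigl(\Phi(y)-\frac{|y|^2}{240}+\frac{|x-y|^2}{120}\Bigr)=\frac{|x|^2}{120}-\Psi^*\Bigl(\frac x{60}\Bigr).
\]
Since $\Psi$ is $(1/120)$-strongly convex, the convex function $\Psi^*$ has a $120$-Lipschitz gradient, with values in $\widehat K$. Hence $g$ is of class $C^{1,1}$, with
\[
 -\tfrac1{60}\Id\le D^2g\le\tfrac1{60}\Id,\qquad x-60\,\nabla g(x)\in\widehat K .
\]
Both properties, as well as symmetry, are preserved by convolution with a radial mollifier. The second implies $|\nabla^ig|\le\sqrt N/60$ on $K$. So the mollifications of $g$ are admissible, and they converge to $g$ as required.

Fix $x\in K$. The function $y\mapsto f^c(x)+(|y|^2-|x-y|^2)/240$ is affine and lies below $f(y)+|y|^2/240$ on $K$. It therefore lies below $\Phi$ everywhere, and this gives $g(x)\ge f^c(x)$. Next, take $y=x$ in the definition of $g(x+h)$. With the Hessian bound, we get
\[
 g(x)+\nabla g(x)\cdot h-\frac{|h|^2}{120}\le g(x+h)\le f(x)+\frac{|h|^2}{120}.
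\]
The choice $h=30\,\nabla g(x)$ yields the second inequality.
\end{proof}

We can now prove Talagrand's inequality for polynomials.

\begin{theorem}\label{thm:sphere}
For every $N\ge1$ and every probability measure $\nu$ on $\Gamma_{S_N}$,
\[
 \T_{c_N}(\mu_N,\nu)\le120\,H(\nu\,|\,\mu_N).
\]
\end{theorem}
\begin{proof}
We use the dual formulation of Bobkov and G\"otze \cite{BG}. We may assume that the entropy is finite. Then $\nu$ lives on the compact space of configurations with $N$ points, on which $c_N$ is continuous. Let $f$ be continuous on this space, and let $g$ be given by Lemma \ref{lem:LL}. Corollary \ref{cor:laplace} holds for $g$ by approximation, so
\[
 \log\int e^{f^c}\dd\mu_N\le\log\int e^g\dd\mu_N\le\int\bigl(g+15|\nabla g|^2\bigr)\dd\mu_N\le\int f\dd\mu_N .
\]
By \eqref{eq:DV}, $\int f^c\dd\nu-\int f\dd\mu_N\le H(\nu\,|\,\mu_N)$. By Kantorovich duality \cite[Theorem 1.3]{Vil}, the supremum over $f$ of the left-hand side is $\T_{c_N}(\mu_N,\nu)/120$.
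\end{proof}

A Borel function $\Phi$ on a configuration space is called $1$-Lipschitz if $|\Phi(\eta)-\Phi(\omega)|^2\le2c(\eta,\omega)$ for all $\eta$ and $\omega$. Marton's argument \cite{Mar} gives the following.

\begin{corollary}\label{cor:conc}
If $\Phi$ is $1$-Lipschitz on $\Gamma_{S_N}$, then for every $r>0$,
\[
 \mu_N\Bigl(\Phi\ge\int\Phi\dd\mu_N+r\Bigr)\le e^{-r^2/240}.
\]
\end{corollary}
\begin{proof}
Let $A$ be this event, assumed to have positive probability, and let $\nu=\mu_N(\cdot\,|\,A)$. Then
\[
 r^2\le\Bigl(\int\Phi\dd\nu-\int\Phi\dd\mu_N\Bigr)^2\le2\T_{c_N}(\mu_N,\nu)\le240\log\frac1{\mu_N(A)}.\qedhere
\]
\end{proof}

\subsection{Example: equidistribution of the zeros}
Rescale $S_N$ to the unit sphere. Let $W_N$ be the usual quadratic Wasserstein distance, for the chordal metric, between the empirical probability measure of the zeros of $F_N$ and the uniform probability. By the triangle inequality, $NW_N/2$ is a $1$-Lipschitz function of the configuration. Hence
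\[
 \PP\bigl(|W_N-\E W_N|\ge r\bigr)\le2\exp(-N^2r^2/960).
\]
The fluctuations of $W_N$ are thus at most of order $1/N$, although $W_N$ is at least of order $N^{-1/2}$ for any set of $N$ points.

\section{Locally finite point processes}\label{sec:infinite}
We return to the plane. Almost surely, $F_N$ has no zero at infinity, so we may regard $\mu_N$ as a measure on $\Gamma_\C$. The costs $c_N$ pass to the limit in the following sense.

\begin{lemma}\label{lem:lsc}
Let $\eta_N$ and $\omega_N$ be configurations of $N$ points of $\C$, converging vaguely to $\eta$ and $\omega$ along a sequence of integers $N\to\infty$. Then
\[
 c(\eta,\omega)\le\liminf c_N(\eta_N,\omega_N).
\]
\end{lemma}
\begin{proof}
We may assume that $c_N(\eta_N,\omega_N)$ converges and is bounded by some $L^2/2$. Let $\beta_N$ be an optimal matching. Its marginals converge, so a subsequence of $(\beta_N)$ converges vaguely to some $\beta\in\Gamma_{\C\times\C}$.

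Suppose that $x$ and $y$ are matched by $\beta_N$ and that $|x|\le R$. Then $d_N(0,y)\le R+L$, and therefore $|y|\le2(R+L)$ as soon as $N\ge2(R+L)^2$. The same holds with $x$ and $y$ exchanged. Thus no point loses its partner at infinity, and $\beta$ has marginals $\eta$ and $\omega$. Since $d_N(x,y)\to|x-y|$ locally uniformly, the cost of $\beta$ on any compact set is at most $\lim c_N(\eta_N,\omega_N)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mu$ be the law of the zeros of the Gaussian entire function. For every probability measure $\nu$ on $\Gamma_\C$,
\[
 \T_c(\mu,\nu)\le120\,H(\nu\,|\,\mu).
\]
In particular, finite relative entropy implies finite Wasserstein distance.
\end{theorem}
\begin{proof}
Build $F$ and all the $F_N$ from the same sequence $(\xi_k)$, of law $\PP$. The numbers $\binom NkN^{-k}$ are bounded by $1/k!$ and converge to it. So, almost surely, $F_N\to F$ locally uniformly. By Hurwitz's theorem, $Z(F_N)$ converges vaguely to the zero configuration $Z(F)$ of $F$.

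Assume that $\nu=L\mu$ has finite entropy, and put $\PP'=L(Z(F))\,\PP$. Under $\PP'$, the law of $Z(F)$ is $\nu$. Let $\nu_N$ be the law of $Z(F_N)$ under $\PP'$. Then $\mu_N\to\mu$ and $\nu_N\to\nu$ weakly, and
\[
 H(\nu_N\,|\,\mu_N)\le H(\PP'\,|\,\PP)=H(\nu\,|\,\mu).
\]
By Theorem \ref{thm:sphere}, there exists $\gamma_N\in\Sigma(\mu_N,\nu_N)$ such that $\int c_N\dd\gamma_N\le120\,H(\nu\,|\,\mu)$. The sequence $(\gamma_N)$ is tight, since its marginals converge. A subsequence therefore converges to some $\gamma\in\Sigma(\mu,\nu)$. Skorokhod's representation theorem, Lemma \ref{lem:lsc} and Fatou's lemma give $\int c\dd\gamma\le120\,H(\nu\,|\,\mu)$.
\end{proof}

\begin{corollary}
If $\Phi$ is $1$-Lipschitz on $\Gamma_\C$ and $\mu$-integrable, then for every $r>0$,
\[
 \mu\Bigl(\Phi\ge\int\Phi\dd\mu+r\Bigr)\le e^{-r^2/240}.
\]
\end{corollary}
\begin{proof}
Repeat the proof of Corollary \ref{cor:conc}, using Theorem \ref{thm:main}.
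\end{proof}

To complete the parallel with the Wiener space, we need an optimal map. The theorem of \cite{Dec} does not apply to $\mu$. It relies on absolutely continuous conditional laws, and Theorem \ref{thm:GP} shows that these laws are singular here. We follow the conditioning method of \cite{FU,Dec}, and we recover the missing direction from the square summability of the displacements.

\begin{theorem}\label{thm:monge}
Assume that $\T_c(\mu,\nu)$ is finite, as is the case when $H(\nu\,|\,\mu)$ is finite. Then the optimal coupling is unique, and it equals $(\Id\otimes T)^*\mu$ for a Borel map $T:\Gamma_\C\to\Gamma_\C$.
\end{theorem}
\begin{proof}
Let $\gamma$ be optimal, and let $C$ be as in \eqref{eq:mono}. Let $\mathcal M$ be the Borel set of the matchings $\beta$ which realize $c(\eta,\omega)$ for some $(\eta,\omega)\in C$ with $\eta$ simple. Such a $\beta$ is the graph of a map $\tau_\beta:\eta\to\C$. Fix an open disc $D$. Call $\eta$ \emph{bad} if there are $\beta,\beta'\in\mathcal M$, both with first marginal $\eta$, such that $\tau_\beta-\tau_{\beta'}$ is not constant on $\eta\cap D$. The bad configurations form a Souslin set, which is therefore $\mu$-measurable.

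Fix a configuration $\zeta$ outside $D$, an integer $n\ge2$ and $s\in\C$. Consider the pairs $(x,y)\in D^n\times\C^n$ such that $\sum x_i=s$ and $y_i=\tau_\beta(x_i)$ for some $\beta\in\mathcal M$ with first marginal $\zeta+\sum\varepsilon_{x_i}$. Let $(x,y)$ and $(x',y')$ be two such pairs. Exchange $x_i$ and $x_i'$, for all $i$, in the two corresponding matchings. By \eqref{eq:mono}, and since all the costs are finite,
\[
 |x-y|^2+|x'-y'|^2\le|x'-y|^2+|x-y'|^2,\quad\text{that is,}\quad\re\langle x-x',y-y'\rangle\ge0 .
\]
Let $P$ be the orthogonal projection of $\C^n$ on $\{\sum x_i=0\}$. Since $x-x'=P(x-x')$, the pairs $(Px,Py)$ form a monotone relation on this subspace. A monotone relation on a Euclidean space is single-valued outside a Lebesgue null set \cite[Theorem 2.2]{AA}. The kernel of $P$ consists of the constant vectors. Hence, by Theorem \ref{thm:GP}, the bad configurations are $\mu$-negligible.

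Let $D$ run over an increasing sequence of discs which exhausts $\C$. For $\mu$-almost every $\eta$, any two elements $\beta,\beta'$ of $\mathcal M$ with first marginal $\eta$ are then such that $\tau_\beta-\tau_{\beta'}$ is constant on $\eta$. This difference is square summable and $\eta$ is infinite, so the constant is zero. Thus the section of $C$ at $\eta$ has at most one element, and $\gamma$ is induced by a Borel map. The average of two optimal couplings is optimal, hence also induced by a map. The two couplings must therefore coincide.
\end{proof}

Distinct stationary processes are typically at infinite distance, but Theorem \ref{thm:main} still applies to them after localization. If $\phi$ is $1$-Lipschitz and vanishes outside a bounded set $B$, the Cauchy--Schwarz inequality gives, for any matching $\beta$ of $\eta$ and $\omega$,
\begin{equation}\label{eq:linear}
 |\eta(\phi)-\omega(\phi)|^2\le\bigl(\eta(B)+\omega(B)\bigr)\int_{\{x\in B\text{ or }y\in B\}}|x-y|^2\dd\beta(x,y).
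\end{equation}
Let $D_R$ be the open disc of centre $0$ and radius $R$. Denote by $H_R(\nu\,|\,\mu)$ the relative entropy of the laws of the configurations restricted to $D_R$.

\begin{corollary}
If $\nu$ is stationary and $\liminf_{R\to\infty}R^{-2}H_R(\nu\,|\,\mu)=0$, then $\nu=\mu$.
\end{corollary}
\begin{proof}
Take $R$ such that $H_R=H_R(\nu\,|\,\mu)$ is finite, and let $L_R$ be the density of the restricted laws. The measure $L_R\mu$ agrees with $\nu$ in $D_R$, and its entropy with respect to $\mu$ is $H_R$. Let $(\eta,\omega)$ be an optimal coupling of $\mu$ and $L_R\mu$. Let $\phi$ be $1$-Lipschitz and vanish outside $D_r$. For $a\in\C$, set
\[
 Y_a=\frac{|\eta(\phi(\cdot-a))-\omega(\phi(\cdot-a))|^2}{1+\eta(a+D_r)+\omega(a+D_r)} .
\]
By \eqref{eq:linear}, $\int Y_a\dd a\le4\pi r^2c(\eta,\omega)$. By Theorem \ref{thm:main}, there is thus a point $a\in D_{R-r}$ such that $\E Y_a\le480\,r^2H_R/(R-r)^2$. This bound tends to zero along a sequence of radii. By stationarity, the restrictions of $\eta-a$ and of $\omega-a$ to $D_r$ have fixed laws, namely those given by $\mu$ and by $\nu$. So the denominator of $Y_a$ is tight, and its numerator tends to zero in probability. Hence $\eta(\phi)$ has the same law under $\mu$ and under $\nu$. Since $\phi$ is arbitrary, the two Laplace functionals coincide.
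\end{proof}

\subsection{Example: holes, and the Poisson process}\label{sec:ex}
Let $\nu$ be the law $\mu$ conditioned on having no point in $D_R$. In any matching, every point of $D_R$ has to leave this disc, so
\[
 \T_c(\mu,\nu)\ge\frac1{2\pi}\int_{D_R}(R-|x|)^2\dd x=\frac{R^4}{12}.
\]
Theorem \ref{thm:main} thus bounds the probability of the hole by $\exp(-R^4/1440)$. Sodin and Tsirelson \cite{ST} showed that the logarithm of this probability is indeed of order $-R^4$. The two sides of \eqref{eq:main} are therefore comparable on this family of measures, as $R\to\infty$.

The Poisson process behaves differently. On $\R^k$, let $\Pi$ and $\Pi'$ be the Poisson laws with intensities $1$ and $1+h$, where $h(x)=(1+|x|)^{-(k+1)/2}$. Then
\[
 H(\Pi'\,|\,\Pi)=\int\bigl((1+h)\log(1+h)-h\bigr)\le\frac12\int h^2<\infty .
\]
Apply \eqref{eq:linear} to $\phi(x)=(R-|x|)_+$, take square roots and integrate against a coupling. This gives $\int\phi h\le C_kR^{k/2}\,\T_c(\Pi,\Pi')^{1/2}$. The left-hand side grows at least like $R^{(k+1)/2}$, so $\T_c(\Pi,\Pi')=\infty$.

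We have not tried to optimize the constant $120$. We do not know whether $\mu$ satisfies a logarithmic Sobolev inequality. Our proof does not give one, because Theorem \ref{thm:poincare} covers only perturbations with small Hessian.

\end{document}
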